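\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}[defi]{Remark}
\theoremstyle{plain}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemma}[defi]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tn}[1]{{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}}

\title{Convex recovery of sparse rank-one matrices: How much peakiness does it take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

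\begin{abstract}
Sparse Power Factorization recovers a matrix $uv^*$ with $s_1$- and $s_2$-sparse factors from about $s_1+s_2$ Gaussian measurements, provided that the factors are peaky. We ask how much a convex regularizer can gain from peakiness. Given arbitrary bounds $\eps_1(k)$ and $\eps_2(l)$ on the tails of the two factors, we construct a norm, described by a semidefinite program of polynomial size, that recovers all such matrices exactly and stably from
\[
s_1+s_2+\max_{k,l}\ kl\,\min\{\eps_1(k),\eps_2(l)\}^2
\]
measurements, up to logarithmic factors. When each sparsity is at most the square root of the corresponding dimension, we prove that no regularizer of polynomial semidefinite size does better. This lower bound uses no complexity assumption.
\end{abstract}

\section{Introduction}

In blind deconvolution, self-calibration and other bilinear inverse problems, two vectors $u$ and $v$ have to be found from measurements that are linear in each of them. Lifting turns this into a linear problem for the matrix $uv^*$. If $u$ has $s_1$ and $v$ has $s_2$ non-zero entries, this matrix has about $s_1+s_2$ degrees of freedom but $s_1s_2$ non-zero entries. The main issue is which of these two numbers governs the sample complexity of tractable methods \cite{FGJR}.

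For the standard convex programs in high dimension it is the product. Minimizing the $\ell_1$-norm of the lifted matrix needs about $s_1s_2$ measurements \cite{LS}, and combining it with the nuclear norm does not improve on the better of the two norms \cite{OJFEH,KSJ}. There are atomic norms that capture both structures \cite{ROV,MRD}, but no efficient way to evaluate them is known.

The nonconvex \emph{Sparse Power Factorization} (SPF) of Lee, Wu, and Bresler \cite{LWB} attains the sum if both factors have a dominant entry. Geppert, Krahmer, and St\"oger \cite{GKS} showed that any fixed share of the energy in the peaks is enough, and that the peak of one factor may be spread over a few entries. Nonconvex guarantees that improve with the size of the largest entries have since been found for sparse phase retrieval and sparse PCA as well \cite{WR,CLY,XZW,XWE}.

These two lines of work concern different signals. The convex lower bounds are strongest for flat vectors, where the guarantees for SPF are no better. This leaves open whether the advantage of SPF comes from the algorithm or from the assumption. \emph{Can a tractable convex regularizer profit from peakiness too, and by how much?} The $\ell_1$-norm cannot, because its success in exact recovery depends only on the support and the phases of the signal.

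In this paper we answer the question for every peakiness profile. We construct a norm with a semidefinite description of polynomial size whose sample complexity decreases from $s_1s_2$ to $s_1+s_2$ as the factors become peakier. We then show that its trade-off is optimal, up to logarithmic factors, among all regularizers of polynomial semidefinite size. Convex methods turn out to need far more peakiness than SPF. For entries decaying like $i^{-\alpha}$, a near-linear number of measurements suffices for SPF as soon as $\alpha>1/2$, and for a tractable regularizer exactly when $\alpha\ge1$.

Section~\ref{sec:setup} introduces the signal classes and the norm, and Section~\ref{sec:previous} recalls earlier results. The main theorem is stated and discussed in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $L=\log(en_1n_2)$. For a vector, $\|x\|$ is the $\ell_2$-norm and $\|x\|_{[k]}$ is the $\ell_2$-norm of its $k$ largest entries in modulus. For a matrix, $\|Z\|$, $\|Z\|_F$ and $\|Z\|_1$ are the spectral, Frobenius and entrywise $\ell_1$-norms, and $\langle W,Z\rangle=\tr(W^*Z)$. The projection onto the coordinates in $I$ is $\Pi_I$. A bounded subset $T$ of a real Euclidean space has support function $h_T(y)=\sup_{x\in T}\langle y,x\rangle$ and Gaussian width $w(T)=\E h_T(g)$, where $g$ is standard Gaussian. The constants $c$, $C$ and those hidden in $\lesssim$ and $\asymp$ are positive and absolute.

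\section{Convex recovery: Signal classes and regularizer}\label{sec:setup}

\subsection{Problem formulation}
We observe $b=\cA(X)+z$, where $X=uv^*\in\C^{n_1\times n_2}$, $\|z\|\le\eta$, and
\[
(\cA(Z))(\ell)=\tr(A_\ell^*Z),\qquad \ell\in[m].
\]
The entries of the matrices $A_\ell$ are independent with distribution $\mathcal{CN}(0,1/m)$. Given a convex function $f\colon\C^{n_1\times n_2}\to\R\cup\{+\infty\}$, we solve
\begin{equation}\label{eq:program}
\text{minimize } f(Z)\quad\text{subject to}\quad\|\cA(Z)-b\|\le\eta .
\end{equation}
We say that $f$ \emph{recovers} $X$ if $f(X)<\infty$ and $X$ is the unique solution for $\eta=0$.

\begin{defi}
A set has a \emph{lift of size $r$} if it equals $\{x:\mathcal M(x,x')\succeq0\text{ for some }x'\}$ for a real-affine map $\mathcal M$ into the real symmetric $r\times r$ matrices. A \emph{regularizer of size $r$} is a function whose epigraph has a lift of size $r$.
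\end{defi}

The $\ell_1$-, $\ell_{1,2}$- and nuclear norms have polynomial size. So do sums, maxima and infimal convolutions of polynomially many weighted versions of them.

\subsection{Peakiness profiles}
For $x\ne0$ let
\[
\tau_k(x)=\big(1-\|x\|_{[k-1]}^2/\|x\|^2\big)^{1/2}
\]
be the relative size of the tail that starts at the $k$th largest entry. For $i=1,2$ we fix a \emph{profile}, that is, a sequence $1=\eps_i(1)\ge\eps_i(2)\ge\dots\ge\eps_i(s_i)>0$.

\begin{defi}
The class $\cS$ consists of all matrices $uv^*\neq0$ such that $u$ is $s_1$-sparse, $v$ is $s_2$-sparse, $\tau_k(u)\le\eps_1(k)$ for all $k\in[s_1]$, and $\tau_l(v)\le\eps_2(l)$ for all $l\in[s_2]$. We put
\begin{equation}\label{eq:M}
\Psi=\max_{k\in[s_1],\,l\in[s_2]}kl\,\min\{\eps_1(k),\eps_2(l)\}^2,\qquad M=s_1+s_2+\Psi .
\end{equation}
\end{defi}

\subsection{The regularizer}
Each factor will be written as a sum of layers, one for each scale at which a profile changes. Let $t_j=2^{-j}$ and $J=\lceil\log_4s_1\rceil$. For $i=1,2$ set $k_{i,-1}=0$, $k_{i,J}=s_i$, and
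\[
k_{i,j}=\max\{k\in[s_i]:\eps_i(k)>t_{j+1}\}\qquad(0\le j<J).
\]
These numbers are non-decreasing in $j$. By \eqref{eq:M} and $t_J^2\le1/s_1$,
\begin{equation}\label{eq:scales}
t_j\sqrt{k_{1,j}k_{2,j}}\le2\sqrt M\qquad(0\le j\le J).
\end{equation}
Let $\mathcal J$ be the set of $j\in\{0,\dots,J\}$ with $(k_{1,j},k_{2,j})\ne(k_{1,j-1},k_{2,j-1})$, and put
\[
d=|\mathcal J|\le2+\log_4s_1,\qquad\Lambda=6d .
\]

We split a vector $p\in\C^{d(n_1+n_2)}$ into \emph{layers} $p_{i,j}\in\C^{n_i}$, where $i\in\{1,2\}$ and $j\in\mathcal J$. A coordinate $\iota$ in layer $(i,j)$ gets the weight $\omega_\iota=\sqrt{t_j/k_{i,j}}$. Define
\[
R_ip=\sum_{j\in\mathcal J}\sqrt{t_j}\,p_{i,j},\qquad
\tn{p}=\max\Big\{\|p\|,\ \max_{i,j}\frac{\|p_{i,j}\|_1}{\Lambda\sqrt{t_jk_{i,j}}}\Big\},
\]
and note that $\|R_i\|\le\sqrt2$.

\begin{defi}\label{def:norm}
For a Hermitian matrix $\Gamma$ of order $d(n_1+n_2)$ let
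\[
\Theta(\Gamma)=\tr\Gamma+2\sum_\iota\omega_\iota\tn{\Gamma e_\iota}+\sum_{\iota,\iota'}\omega_\iota\omega_{\iota'}|\Gamma_{\iota\iota'}| .
\]
The \emph{layered norm} is
\[
f_\eps(Z)=\min\{\Theta(\Gamma):\ \Gamma\succeq0,\ R_1\Gamma R_2^*=Z\}.
\]
\end{defi}

This is indeed a norm. It is finite, convex and positively homogeneous, and every feasible $\Gamma$ satisfies $\Theta(\Gamma)\ge\tr\Gamma\ge\|Z\|_F/2$. Multiplying the layers $(1,j)$ by a common phase shows that it is invariant under phases. It is a regularizer of size $O(d^2(n_1+n_2)^2)$: apart from $\Gamma\succeq0$ and linear inequalities, one needs one second-order cone for each entry and each column of $\Gamma$.

With $\|\cdot\|$ in place of $\tn{\cdot}$, we would have $\Theta(pp^*)=(\|p\|+\sum_\iota\omega_\iota|p_\iota|)^2$. This is a weighted form of the gauge of McRae, Romberg, and Davenport \cite{MRD}, relaxed in the manner of \cite{AEJL}. Peakiness enters through the layers and the column norm $\tn{\cdot}$. The latter expresses that fine layers have small $\ell_1$-norm, and it does so in every column of $\Gamma$, much as constraints are multiplied by variables in \cite{SA}.

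\section{Previous results}\label{sec:previous}

Our nonconvex benchmark is the following guarantee, which we quote in the noiseless case.

\begin{thm}[{\cite[Theorem 4.1]{GKS}}]\label{thm:GKS}
Let $k\in[n_1]$, $0<\xi,\mu<1$ and $m\ge C\max\{\xi^{-4}\mu^{-4},k\xi^{-2}\}(s_1+s_2)L$. With probability at least $1-e^{-cm}$, SPF with thresholding initialization converges linearly to $uv^*$ for all $s_1$-sparse $u$ and $s_2$-sparse $v$ with
\begin{equation}\label{eq:GKSclass}
\|u\|_{[k]}\ge\xi\|u\|,\qquad\|v\|_\infty\ge\mu\|v\| .
\end{equation}
\end{thm}

On the convex side, Oymak et al.\ \cite[Theorem 3.2]{OJFEH} show for real Gaussian measurements that monotone convex combinations of the $\ell_1$-norm and the nuclear norm fail when
\begin{equation}\label{eq:oymak}
m\le c\min\big\{\|X\|_1^2/\|X\|_F^2,\ \max\{n_1,n_2\}\big\}.
\end{equation}
This bound says nothing about other regularizers, and it becomes weak for peaky signals. We know of no earlier tractable regularizer that turns peakiness into exact recovery from $(s_1+s_2)\operatorname{polylog}(n_1n_2)$ Gaussian measurements.

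Lower bounds for general semidefinite lifts begin with Lee, Raghavendra, and Steurer \cite{LRS}, and exponential bounds were obtained recently in \cite{OAI,KL,BI}. The Gaussian width of relaxations with small linear or block-diagonal lifts is studied in \cite{Faw,SP}. We need one estimate of this kind, Lemma~\ref{lem:width}. Its proof smooths a factorization with the noise operator, which also features in \cite{KL}. We use that lemma as a tool and claim no priority for it.

\section{Main Result}\label{sec:main}

The quantity $M$ from \eqref{eq:M} is the sample complexity of tractable convex regularization on $\cS$.

\begin{thm}\label{thm:main}
There are absolute constants $C_1,C_2,C_3>0$ such that the following holds for all profiles $\eps_1,\eps_2$.
\begin{enumerate}[(a)]
\item If
\[
m\ge C_1\,d^6\,M\,L,
\]
then with probability at least $1-\exp(-C_2m)$, for all $X\in\cS$, all $\eta\ge0$ and all $\|z\|\le\eta$, every solution $\widehat X$ of \eqref{eq:program} with $f=f_\eps$ satisfies $\|\widehat X-X\|_F\le4\eta$.
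\item Let $s_1^2\le n_1$ and $s_2^2\le n_2$, and let $f$ be any regularizer of size $r$. If
\[
m\le C_3\,\frac{M}{L\,(L+\log r)},
\]
then there is an $X\in\cS$, not depending on $\cA$, which $f$ recovers with probability at most $e^{-2m}$.
\end{enumerate}
\end{thm}

Part (a) is uniform over $\cS$ and allows any noise level. Part (b) applies even to non-uniform recovery without noise. We illustrate the theorem on some special cases, assuming $s_i^2\le n_i$.

\begin{itemize}
\item \textbf{The class of Theorem~\ref{thm:GKS}:} Condition \eqref{eq:GKSclass} with $k\le s_1$ corresponds to profiles with two values each. Then $d\le3$, so (a) involves a single logarithm, and
\[
M\asymp s_1+s_2+(1-\mu^2)\,ks_2+\big(1-\max\{\xi,\mu\}^2\big)\,s_1s_2 .
\]
\item \textbf{A fixed share of the energy in the peaks:} Suppose that one entry of each factor carries $99\%$ of its energy. SPF needs $O((s_1+s_2)L)$ measurements, whereas every regularizer of polynomial size needs at least order $s_1s_2/L^2$. A regularizer that matches SPF must satisfy $L+\log r\gtrsim\min\{s_1,s_2\}/L^2$.
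\item \textbf{One dominant entry:} Let $u$ be an arbitrary sparse vector and let $\|v\|_\infty^2\ge(1-\delta^2)\|v\|^2$, as for a channel with a strong direct path. Then $M\asymp s_1+s_2+\delta^2s_1s_2$. The layered norm is thus near-optimal once $\delta^2\lesssim1/\min\{s_1,s_2\}$, even for flat $u$, where Theorem~\ref{thm:GKS} asks for order $s_1(s_1+s_2)$ measurements. Imposing the same condition on $u$ leaves the order of $M$ unchanged. In that case, with $s_1=s_2=s$, the bound \eqref{eq:oymak} only reaches $1+\delta^4s^2$, while the true order is $s+\delta^2s^2$.
\item \textbf{Power-law decay:} Let $s_1=s_2=s$ and $\eps_1(k)=\eps_2(k)=k^{1/2-\alpha}$ with fixed $\alpha>1/2$. This corresponds to entries decaying like $i^{-\alpha}$, and
\[
M\asymp s+s^{3-2\alpha}.
\]
Theorem~\ref{thm:GKS} gives $O_\alpha(sL)$ for SPF. Hence there is a polynomial gap between SPF and the best tractable regularizer exactly for $1/2<\alpha<1$.
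\end{itemize}

\begin{remark}
The form of $\Psi$ has a simple explanation. If $t\le\min\{\eps_1(k),\eps_2(l)\}$, the class allows perturbations of $u$ and $v$ of norm $t$ on about $k$ and $l$ coordinates. They change $uv^*$ by order $t$. Their product has norm $t^2$, hence relative size $t$, and a tractable regularizer can do no better than treat it as an unstructured $kl$-sparse matrix. This costs $t^2kl$ measurements.
\end{remark}

\begin{remark}
In (b) the regularizer may depend on the profiles, but not on $\cA$ or $b$. The theorem therefore does not cover convex programs built around an initial estimate computed from the data.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Technical tools}
As in \cite{CRPW}, both parts reduce to the Gaussian width of a set of descent directions. We regard $\C^{n_1\times n_2}$ as a real Euclidean space.

\begin{lemma}\label{lem:gordon}
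\begin{enumerate}[(i)]
\item If $T$ is a subset of the Frobenius unit sphere and $m\ge C(w(T)^2+1)$, then $\inf_{H\in T}\|\cA(H)\|\ge1/2$ with probability at least $1-e^{-cm}$.
\item Let $T$ be a convex set of real matrices in the Frobenius unit ball, with $0\in T$ and $w(T)\ge10\sqrt m$. Then $T\cap\ker\cA\ne\{0\}$ with probability at least $1-e^{-2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $\sqrt{2m}\re\cA$ is a real standard Gaussian matrix with $m$ rows. By Gordon's theorem \cite{Gor}, its norm on $T$ is at least $\sqrt{m-1}-w(T)-\delta$ with probability at least $1-e^{-\delta^2/2}$. Take $\delta=\sqrt m/10$.

(ii) On real matrices, $\cA$ has the kernel of a standard Gaussian matrix $\mathcal G$ with $2m$ rows. Let $\gamma,g,g'$ be independent and standard Gaussian. By Gordon's comparison inequality \cite{Gor},
\[
\min_{\|y\|=1}\sup_{H\in T}\big(\langle y,\mathcal GH\rangle+\gamma\|H\|_F\big)
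\]
stochastically dominates
\[
\min_{\|y\|=1}\sup_{H\in T}\big(\langle g,H\rangle+\|H\|_F\langle g',y\rangle\big)\ge h_T(g)-\|g'\| .
\]
Apply Gaussian concentration to $\gamma$, $h_T(g)$ and $\|g'\|$, each with deviation $2\sqrt{2m}$. With probability at least $1-3e^{-4m}\ge1-e^{-2m}$ we get $\min_yh_T(\mathcal G^Ty)\ge w(T)-7\sqrt{2m}>0$. On this event $\mathcal G$ maps the convex cone $\mathcal K$ generated by $T$ onto $\R^{2m}$.

Suppose that $\mathcal K\cap\ker\mathcal G=\{0\}$. For $H\in\mathcal K$ choose $H'\in\mathcal K$ with $\mathcal GH'=-\mathcal GH$. Then $H+H'=0$. So $\mathcal K$ is a subspace of dimension at most $2m$, which gives the contradiction $w(T)\le\sqrt{2m}$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $W\in\C^{n_1\times n_2}$ have independent $\mathcal{CN}(0,1)$ entries. Let $\gamma_\infty$ be the largest modulus of an entry and $\gamma_{\mathrm{sp}}$ the largest spectral norm of an $s_1\times s_2$ submatrix. For $a\in[n_1]$ and $\beta>0$ put
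\[
\gamma(a,\beta)=\sup\big\{\|\Pi_IWV^{1/2}\|_F:\ |I|\le a,\ V\succeq0,\ \tr V\le1,\ \|V\|_1\le\beta\big\}.
\]
Then $\E\gamma_\infty\lesssim\sqrt L$, $\E\gamma_{\mathrm{sp}}\lesssim\sqrt{(s_1+s_2)L}$ and $\E\gamma(a,\beta)\lesssim\sqrt{(a+\beta\sqrt a)L}$. Moreover, for all $x,y$,
\begin{equation}\label{eq:blocks}
|x^*Wy|\le\gamma_{\mathrm{sp}}\Big(\|x\|+\frac{\|x\|_1}{\sqrt{s_1}}\Big)\Big(\|y\|+\frac{\|y\|_1}{\sqrt{s_2}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds follow from Gaussian concentration and a union bound. Inequality \eqref{eq:blocks} follows by splitting $x$ and $y$, in order of decreasing modulus, into blocks of $s_1$ and $s_2$ entries.

For the third bound it suffices to consider $|I|=a$. For fixed $I$,
\[
\|\Pi_IWV^{1/2}\|_F^2=\tr(W^*\Pi_IWV)\le a+\beta\max_{j,j'}\big|(W^*\Pi_IW-a\,\mathrm{Id})_{jj'}\big| .
\]
By Bernstein's inequality the maximum has expectation $\lesssim\sqrt{aL}+L\lesssim\sqrt a\,L$. The supremum over $V$ of $\|\Pi_IWV^{1/2}\|_F$ is a $1$-Lipschitz function of $W$. Maximizing over the at most $n_1^a$ sets $I$ therefore adds at most $C\sqrt{aL}$ to its expectation.
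\end{proof}

Split $[k^2]$ into $k$ blocks of length $k$. Let $\mathcal B_k\subset\R^{k^2}$ be the set of unit vectors with one entry $k^{-1/2}$ in each block and zeros elsewhere. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:width}
Let $T$ be a subset of the unit ball of $\R^{k^2\times l^2}$ with a lift of size $r$. Let $0<\delta\le1$, $a_0\in\mathcal B_k$ and $a_0'\in\mathcal B_l$. If $\delta(aa'^T-a_0a_0'^T)\in T$ for all $a\in\mathcal B_k$ and $a'\in\mathcal B_l$, then
\[
w(T)\ge c\,\delta\sqrt{\frac{kl}{\log(ekl)\log(er)}}-3 .
\]
\end{lemma}

\subsection{Proof of the recovery guarantee}
We first construct a decomposition of the signal into layers, together with a subgradient of small norm. This is the only step that uses the tail bounds on $u$ and $v$. Soft thresholding at level $\omega$ replaces the modulus $\varrho$ of a complex number by $(\varrho-\omega)_+$ and keeps its phase.

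\begin{lemma}\label{lem:dual}
Let $u,v$ be unit vectors with $uv^*\in\cS$. There are vectors $g,h$ with the same supports as $u,v$, and numbers $0<\lambda_1,\lambda_2\le\sqrt2$, with the following properties. Let $\phi=R_1^*g+R_2^*h$, and let $p$ be obtained by soft thresholding each $\phi_\iota$ at level $\omega_\iota$. Then
\begin{enumerate}[(i)]
\item $R_1p=\lambda_1u$, $R_2p=\lambda_2v$ and $\lambda_1g^*u=\lambda_2h^*v>0$,
\item $\|g\|^2\le\Lambda$ and $\|h\|^2\le\Lambda$,
\item $\tn p=\|p\|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\lambda_1>0$ and $u_a\ne0$, give $g_a$ the phase of $u_a$ and determine its modulus from
\begin{equation}\label{eq:g}
\sum_{j\in\mathcal J}t_j\big(|g_a|-k_{1,j}^{-1/2}\big)_+=\lambda_1|u_a| .
\end{equation}
Put $g_a=0$ if $u_a=0$. The entries of $p_{1,j}$ have moduli $\sqrt{t_j}(|g_a|-k_{1,j}^{-1/2})_+$, so \eqref{eq:g} says that $R_1p=\lambda_1u$. Define $h$ from $\lambda_2$ and $v$ in the same way.

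The moduli $|g_a|$ are continuous and non-decreasing in $\lambda_1$. Hence $\lambda_1\mapsto\lambda_1g^*u$ is an increasing homeomorphism of $(0,\infty)$, and so is $\lambda_2\mapsto\lambda_2h^*v$. Choose $\lambda_1,\lambda_2$ so that both take a common value $\kappa$. Then $p$ depends continuously on $\kappa$. By \eqref{eq:g}, $p\to0$ as $\kappa\to0$, and $\|p\|\ge\lambda_i/\sqrt2\to\infty$ as $\kappa\to\infty$. Fix $\kappa$ such that $\|p\|=1$. This gives (i) and $\lambda_i\le\sqrt2$.

Order the entries of $u$ by decreasing modulus, and let $I_j$ be the set of positions with rank in $(k_{1,j-1},k_{1,j}]$. The sets $I_j$, $j\in\mathcal J$, cover the support of $u$, and $|I_j|\le k_{1,j}$. If $I_j$ is non-empty, the definition of $k_{1,j-1}$ gives $\|\Pi_{I_j}u\|\le\eps_1(k_{1,j-1}+1)\le t_j$. By \eqref{eq:g} we have $|g_a|\le k_{1,j}^{-1/2}+\lambda_1|u_a|/t_j$, and so $\|\Pi_{I_j}g\|\le1+\sqrt2$. Thus $\|g\|^2\le6d=\Lambda$. The same argument applies to $h$.

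Finally, the inequality $(\varrho-\omega)_+\le\varrho^2/\omega$ yields $\|p_{1,j}\|_1\le\sqrt{t_jk_{1,j}}\,\|g\|^2\le\Lambda\sqrt{t_jk_{1,j}}$, and likewise for $p_{2,j}$. This proves (iii).
\end{proof}

Next we split each descent direction into a first-order part with almost sparse factors and a small positive semidefinite remainder.

\begin{lemma}\label{lem:descent}
Let $X\in\cS$ be a positive multiple of $uv^*$, where $\|u\|=\|v\|=1$. Suppose that $f_\eps(X+H)\le f_\eps(X)$, and put $\Delta=4\Lambda\|H\|_F$. Then
\[
H=uy^*+xv^*+R_1ER_2^*
\]
for some vectors $x,y$ and a matrix $E\succeq0$ such that
\begin{gather}
\|x\|+\|x\|_1/\sqrt{s_1}\le8\Delta,\qquad\|y\|+\|y\|_1/\sqrt{s_2}\le8\Delta,\label{eq:first}\\
\tr E\le\Delta,\qquad\sum_{\iota\notin S}\omega_\iota\tn{Ee_\iota}\le2\Delta .\label{eq:second}
\end{gather}
Here $S$ is a set that contains at most $\min\{s_i,4\Lambda k_{i,j}\}$ coordinates of each layer $(i,j)$.
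\end{lemma}

\begin{proof}
Take $g,h,\phi,p$ from Lemma~\ref{lem:dual}. After scaling $X$ and $H$ by a common factor we may assume that $X=\lambda_1\lambda_2uv^*=R_1pp^*R_2^*$. Let
\[
S=\{\iota:|\phi_\iota|>\omega_\iota/2\}.
\]
In layer $(1,j)$ this condition reads $|g_a|>1/(2\sqrt{k_{1,j}})$, and similarly in layer $(2,j)$. The bound on the size of $S$ thus follows from Lemma~\ref{lem:dual}(ii) and the sparsity of $g$ and $h$. Put $\sigma=\phi-p$. Then $|\sigma_\iota|\le\omega_\iota$ for all $\iota$, while $p_\iota=0$ and $|\sigma_\iota|\le\omega_\iota/2$ for $\iota\notin S$.

We have $\phi^*p=1+\sum_\iota\omega_\iota|p_\iota|$. Parts (iii) and (i) of Lemma~\ref{lem:dual} therefore give
\begin{equation}\label{eq:value}
f_\eps(X)\le\Theta(pp^*)=(\phi^*p)^2=(\lambda_1g^*u+\lambda_2h^*v)^2=4g^*Xh .
\end{equation}
Let $\Gamma$ attain the minimum defining $f_\eps(X+H)$, and let $\psi=R_1^*g-R_2^*h$. Since $\Gamma\succeq0$,
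\[
\phi^*\Gamma\phi\ge\phi^*\Gamma\phi-\psi^*\Gamma\psi=4\re g^*(X+H)h .
\]
Together with \eqref{eq:value} this shows that $\Theta(\Gamma)-\phi^*\Gamma\phi\le-4\re g^*Hh\le\Delta$.

On the other hand, expanding $\phi=p+\sigma$ and using $|p^*\Gamma e_\iota|\le\tn{\Gamma e_\iota}$,
\[
\phi^*\Gamma\phi\le p^*\Gamma p+2\sum_\iota|\sigma_\iota|\,\tn{\Gamma e_\iota}+\sum_{\iota,\iota'}\omega_\iota\omega_{\iota'}|\Gamma_{\iota\iota'}| .
\]
Let $P_\perp=\mathrm{Id}-pp^*$ and $E=P_\perp\Gamma P_\perp$. Comparing with the definition of $\Theta$, we obtain
\begin{equation}\label{eq:growth}
\tr E+\sum_{\iota\notin S}\omega_\iota\tn{\Gamma e_\iota}\le\Delta .
\end{equation}
For $\iota\notin S$ we have $Ee_\iota=\Gamma e_\iota-(p^*\Gamma e_\iota)p$. As $\tn p=1$, this gives $\tn{Ee_\iota}\le2\tn{\Gamma e_\iota}$, and \eqref{eq:second} follows.

Now put $\zeta=P_\perp\Gamma p+\frac12(p^*\Gamma p-1)p$. Then $\Gamma-pp^*=p\zeta^*+\zeta p^*+E$. This yields the decomposition of $H$ with $x=\lambda_2R_1\zeta$ and $y=\lambda_1R_2\zeta$. For $\iota\notin S$ we have $|\zeta_\iota|=|e_\iota^*\Gamma p|\le\tn{\Gamma e_\iota}$. In layer $(1,j)$, positions outside the support of $u$ do not belong to $S$, and $\sqrt{t_j}\le\sqrt{s_1}\,\omega_\iota$. So \eqref{eq:growth} implies
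\[
\sum_{a:\,u_a=0}|x_a|\le\sqrt{2s_1}\,\Delta,\qquad\text{and likewise}\qquad\sum_{a:\,v_a=0}|y_a|\le\sqrt{2s_2}\,\Delta .
\]
Replace $(x,y)$ by $(x-(u^*x)u,\ y+\overline{(u^*x)}\,v)$. This changes neither these two sums nor $uy^*+xv^*$, and it makes $x$ orthogonal to $u$. Then
\[
\big(\|x\|^2+\|y\|^2\big)^{1/2}=\|H-R_1ER_2^*\|_F\le\|H\|_F+2\tr E\le3\Delta .
\]
Hence $\|x\|_1\le(3+\sqrt2)\sqrt{s_1}\,\Delta$ and $\|y\|_1\le(3+\sqrt2)\sqrt{s_2}\,\Delta$, which proves \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $T$ be the set of all $H$ with $\|H\|_F=1$ such that $f_\eps(X+H)\le f_\eps(X)$ for some $X\in\cS$. We claim that
\begin{equation}\label{eq:upperwidth}
w(T)\lesssim\Lambda^3\sqrt{ML}.
\end{equation}
This proves the result. Indeed, $\cS$ is a cone and $f_\eps$ is a norm, so $\widehat X-X$ is zero or a positive multiple of an element of $T$. On the event of Lemma~\ref{lem:gordon}(i) we then have $\|\widehat X-X\|_F\le2\|\cA(\widehat X-X)\|\le4\eta$.

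Let $W$ be as in Lemma~\ref{lem:gauss}, so that $w(T)\le\sqrt2\,\E\sup_{H\in T}|\langle W,H\rangle|$. Decompose $H\in T$ by Lemma~\ref{lem:descent}, with $\Delta=4\Lambda$. By \eqref{eq:blocks} and \eqref{eq:first},
\begin{equation}\label{eq:term1}
|\langle W,uy^*+xv^*\rangle|\le32\,\Delta\,\gamma_{\mathrm{sp}} .
\end{equation}
Write $E=FF^*$, and let $F_{i,j}$ consist of the rows of $F$ in layer $(i,j)$. Then
\[
R_1ER_2^*=\sum_{j,l\in\mathcal J}\sqrt{t_jt_l}\;F_{1,j}F_{2,l}^* .
\]
We bound the terms with $j\le l$, in which the first factor has the coarser scale. The other terms are bounded in the same way after exchanging the two factors and replacing $W$ by $W^*$. Fix $l$, and split the rows of each block according to whether they belong to $S$.

\emph{Rows outside $S$.} Let $\iota\notin S$ lie in layer $(1,j)$. By the definition of $\tn\cdot$, the corresponding row of $\sqrt{t_jt_l}\,F_{1,j}F_{2,l}^*$ has $\ell_1$-norm at most
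\[
\sqrt{t_jt_l}\;\Lambda\sqrt{t_lk_{2,l}}\;\tn{Ee_\iota}
=\Lambda\,t_l\sqrt{k_{1,j}k_{2,l}}\;\omega_\iota\tn{Ee_\iota}
\le2\Lambda\sqrt M\,\omega_\iota\tn{Ee_\iota}.
\]
Here we used $k_{1,j}\le k_{1,l}$ and \eqref{eq:scales}. By \eqref{eq:second}, these rows, taken over all $j\le l$, contribute at most
\begin{equation}\label{eq:term2}
4\Lambda\sqrt M\,\Delta\,\gamma_\infty
\end{equation}
to $|\langle W,H\rangle|$.

\emph{Rows in $S$.} Let $V=F_{2,l}F_{2,l}^*$, so that $\tr V\le\Delta$. Since $|V_{aa'}|\le\sqrt{V_{aa}V_{a'a'}}$, the entries of $V$ with both indices in $S$ have total modulus at most $4\Lambda k_{2,l}\Delta$. By \eqref{eq:second}, the columns of $V$ outside $S$ have total $\ell_1$-norm at most
\[
\Lambda\sqrt{t_lk_{2,l}}\cdot2\Delta\sqrt{k_{2,l}/t_l}=2\Lambda k_{2,l}\Delta ,
\]
and so do the rows outside $S$. Hence $\|V\|_1\le8\Lambda k_{2,l}\Delta$.

Let $I$ be the part of $S$ in layer $(1,j)$. As $j\le l$, it has at most $a_l=\min\{s_1,4\Lambda k_{1,l}\}$ elements. With $\gamma_l=\gamma(a_l,8\Lambda k_{2,l})$, the Cauchy--Schwarz inequality gives
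\[
|\langle W,\Pi_IF_{1,j}F_{2,l}^*\rangle|\le\|F_{1,j}\|_F\,\|\Pi_IWV^{1/2}\|_F\le\Delta\gamma_l .
\]
Since $\sum_j\sqrt{t_j}\le4$, the rows in $S$ contribute at most
\begin{equation}\label{eq:term3}
4\Delta\sqrt{t_l}\,\gamma_l .
\end{equation}
By \eqref{eq:scales} and $k_{2,l}\le s_2\le M$,
\[
t_l\big(a_l+8\Lambda k_{2,l}\sqrt{a_l}\big)\le s_1+16\Lambda^{3/2}\,t_l\sqrt{k_{1,l}k_{2,l}}\,\sqrt{k_{2,l}}\lesssim\Lambda^2M .
\]
Lemma~\ref{lem:gauss} therefore shows that $\sqrt{t_l}\,\E\gamma_l\lesssim\Lambda\sqrt{ML}$.

The bounds \eqref{eq:term1}, \eqref{eq:term2} and \eqref{eq:term3} do not depend on $X$ or $H$, and each has expectation $\lesssim\Lambda^2\sqrt{ML}$. Summing over the $d$ values of $l$ proves \eqref{eq:upperwidth}.
\end{proof}

\subsection{Proof of the lower bound}
We use a finite family of signals with a common peak, and we pick the member on which $f$ is largest. All other members then give descent directions. The common peak cancels in these differences, which magnifies the product of the two tails.

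\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\mathcal F\subset\cS$ be a finite set of real matrices of diameter at most $4t$, where $t>0$. Let $X_0$ maximize $f$ on $\mathcal F$. If $f(X_0)=\infty$, then $X_0$ is never recovered. Otherwise put
\[
T=\{H\in\R^{n_1\times n_2}:\ \|H\|_F\le1,\ f(X_0+4tH)\le f(X_0)\}.
\]
This set is convex, has a lift of size $r+n_1n_2+1$, and contains $(X-X_0)/(4t)$ for every $X\in\mathcal F$. A non-zero element of $T\cap\ker\cA$ prevents the recovery of $X_0$. We will choose $\mathcal F$ so that
\begin{equation}\label{eq:lowerwidth}
w(T)\ge c\sqrt{\frac{M}{L(L+\log r)}}-3 .
\end{equation}
For small enough $C_3$ this gives $w(T)\ge10\sqrt m$, and Lemma~\ref{lem:gordon}(ii) completes the proof.

Suppose first that $\Psi>s_1+s_2$. Let $(k,l)$ attain the maximum in \eqref{eq:M}; then $k,l\ge2$. Put $t=\min\{\eps_1(k),\eps_2(l)\}$. As $s_i^2\le n_i$, we can place $\mathcal B_{k-1}$ in $\R^{n_1}$ and $\mathcal B_{l-1}$ in $\R^{n_2}$ on coordinates other than the first. Let
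\[
\mathcal F=\{(e_1+ta)(e_1+ta')^T:\ a\in\mathcal B_{k-1},\ a'\in\mathcal B_{l-1}\}.
\]
The vector $e_1+ta$ is $k$-sparse, and $\tau_i(e_1+ta)\le t\le\eps_1(i)$ for $2\le i\le k$. The analogous statement holds for $e_1+ta'$, so $\mathcal F\subset\cS$. Every member of $\mathcal F$ is within $\sqrt3\,t$ of $e_1e_1^T$, so the diameter is at most $4t$.

Project $T$ onto the $(k-1)^2\times(l-1)^2$ submatrix that carries the products $aa'^T$. This increases neither the width nor the size of the lift. The image satisfies the assumptions of Lemma~\ref{lem:width} with $\delta=t^2/(4t)=t/4$. Since $t^2(k-1)(l-1)\ge\Psi/4\ge M/8$, we obtain \eqref{eq:lowerwidth}.

Now suppose that $\Psi\le s_1+s_2$. By symmetry let $s_1\ge s_2$, so that $M\le4s_1$. For small $C_3$ the assumption on $m$ forces $s_1\ge2$. Put $t=\eps_1(s_1)$. Let $\mathcal F$ consist of the matrices $(e_1+ta)e_1^T$, where $a$ has entries $\pm(s_1-1)^{-1/2}$ in positions $2,\dots,s_1$ and zeros elsewhere. Then $\mathcal F\subset\cS$ and $w(T)\ge\frac14\sqrt{2(s_1-1)/\pi}$, which again gives \eqref{eq:lowerwidth}.
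\end{proof}

\section{Outlook}
Several questions remain. We have not optimized the logarithmic factors, and we have shown the trade-off to be sharp only for $s_i\le\sqrt{n_i}$. For denser factors the nuclear norm becomes competitive and the formula must change. The layered norm also depends on the profiles, and it would be useful to have one norm that adapts to all of them. Finally, our proofs use Gaussian measurements. For the rank-one measurements of blind deconvolution, Lemma~\ref{lem:descent} still describes the descent directions, but the probabilistic estimates would have to be replaced.

\appendix
\section{Proof of Lemma \ref{lem:width}}\label{app}

Let $N=k^2l^2$, and let $y$ be uniform on $\{\pm1\}^N$. We identify functions on the cube with multilinear polynomials in the monomials $y^S=\prod_{i\in S}y_i$. The noise operator $U_\rho$ multiplies $y^S$ by $\rho^{|S|}$, and $\varphi^{\le D}$ denotes the part of $\varphi$ of degree at most $D$. For matrix-valued functions, the $L^1$- and $L^2$-norms are those of the Frobenius norm. All matrices in this appendix are real.

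The first auxiliary lemma treats a single coordinate. Its proof uses that $A\mapsto A^\nu$ is operator increasing for $0\le\nu\le1$ and operator decreasing for $-1\le\nu\le0$, and the divided-difference formula for derivatives of matrix functions \cite[Chapter V]{Bha}.

\begin{lemma}\label{lem:twopoint}
Let $1<q\le2$, $0<\theta\le1$ and $\rho=\theta^2\sqrt{q-1}/4$. If $A\pm Y\succeq0$, then there is a matrix $\Xi\succeq0$ of twice the order of $A$ such that
\[
(\mathrm{Id},\pm\theta\,\mathrm{Id})\,\Xi\,(\mathrm{Id},\pm\theta\,\mathrm{Id})^T=A\pm\rho Y,\qquad
\tr\Xi^q\le\tfrac12\tr(A+Y)^q+\tfrac12\tr(A-Y)^q .
\]
\end{lemma}

\begin{proof}
Put $A_t=A+tY$, $B_0=\frac12(A_\rho^{1/2}+A_{-\rho}^{1/2})$ and $B_1=\frac12(A_\rho^{1/2}-A_{-\rho}^{1/2})$. The matrix $\Xi=(B_0,\theta^{-1}B_1)^T(B_0,\theta^{-1}B_1)$ satisfies the identity. Since $B_0^2+B_1^2=A$, its non-zero eigenvalues are those of
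\[
G=B_0^2+\theta^{-2}B_1^2=A+(\theta^{-2}-1)B_1^2\preceq\theta^{-2}A .
\]
By continuity we may assume $A\pm Y\succ0$ when proving the inequality.

For $A'\succ0$ with eigenvalues $\alpha_i$, write $Y$ in an eigenbasis of $A'$ and put
\[
\chi(A')=\sum_{i,j}Y_{ij}^2(\alpha_i+\alpha_j)^{q-2}=\big\langle Y,(A'\otimes\mathrm{Id}+\mathrm{Id}\otimes A')^{q-2}Y\big\rangle .
\]
We have $(1-|t|)A\preceq A_t\preceq(1+|t|)A$. Operator monotonicity gives $\chi(A_t)\ge\chi(A)/2$ for $|t|\le1$ and $\chi(A_t)\le2\chi(A)$ for $|t|\le1/2$. In an eigenbasis of $A_t$, the mean value theorem yields
\[
\frac{\mathrm d^2}{\mathrm dt^2}\tr A_t^q=q\sum_{i,j}Y_{ij}^2\,\frac{\alpha_i^{q-1}-\alpha_j^{q-1}}{\alpha_i-\alpha_j}\ge q(q-1)\chi(A_t).
\]
Integrating twice, we get
\begin{equation}\label{eq:gain}
\tfrac12\tr A_1^q+\tfrac12\tr A_{-1}^q-\tr A^q\ge\tfrac14q(q-1)\chi(A).
\end{equation}

In the same basis, $Z_t=\frac{\mathrm d}{\mathrm dt}A_t^{1/2}$ has entries $Y_{ij}/(\sqrt{\alpha_i}+\sqrt{\alpha_j})$, so $\tr(Z_t^2A_t^{q-1})\le\chi(A_t)$. For $|t|\le1/2$ we have $A^{q-1}\preceq2A_t^{q-1}$, and hence $\|Z_tA^{(q-1)/2}\|_F^2\le4\chi(A)$. As $B_1=\frac12\int_{-\rho}^\rho Z_t\,\mathrm dt$, it follows that $\tr(B_1^2A^{q-1})\le4\rho^2\chi(A)$. Convexity of $\tr(\cdot)^q$ and $G^{q-1}\preceq\theta^{-2}A^{q-1}$ now give
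\[
\tr G^q-\tr A^q\le q\tr\big(G^{q-1}(G-A)\big)\le q\theta^{-4}\tr(A^{q-1}B_1^2)\le\tfrac14q(q-1)\chi(A).
\]
Comparing with \eqref{eq:gain} finishes the proof.
\end{proof}

The second lemma is an overlap computation of the kind used in the low-degree method \cite{KWB}.

\begin{lemma}\label{lem:lowdeg}
Let $D\ge1$ and $\lambda=\sqrt{kl/(4D)}$. Let $x$ be uniform on $\Omega=\{\lambda aa'^T:a\in\mathcal B_k,\ a'\in\mathcal B_l\}\subset[-1,1]^N$. Then $\E\varphi(x)^2\le4\|\varphi\|_{L^2}^2$ for every multilinear polynomial $\varphi$ of degree at most $D$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ map the coefficients of $\varphi$ to its restriction in $L^2(\Omega)$. Suppose that the supports of $x,x'\in\Omega$ share $o_1$ rows and $o_2$ columns. Using $j!\le D^j$ for $j\le D$, the kernel of $\mathcal T\mathcal T^*$ satisfies
\[
0\le\sum_{|S|\le D}x^Sx'^S=\sum_{j\le D}\binom{o_1o_2}{j}(4D)^{-j}\le\sum_{j\le D}\frac{(o_1/2)^j}{j!}\frac{(o_2/2)^j}{j!}\le e^{(o_1+o_2)/2}.
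\]
For fixed $x$ and uniform $x'$, the numbers $o_1,o_2$ are independent binomial variables with mean one. Each row of the kernel thus has average at most $\exp(2(\sqrt e-1))<4$. Schur's test gives $\|\mathcal T\|^2\le4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
We may assume $kl\ge2$. Let $D$ be the smallest even integer with $e^D\ge6r^{3/2}$, and take $\lambda$ and $\Omega$ from Lemma~\ref{lem:lowdeg}. The set $K=\lambda(a_0a_0'^T+\delta^{-1}T)$ is bounded, contains $\Omega$, and has a lift of size $r$. Put $\Phi=\|h_K\|_{L^2}+\lambda$.

\emph{Step 1: Factorization.} Restrict the lift to the smallest face of the semidefinite cone that contains all its feasible matrices. Slater's condition then holds. As in \cite{GPT}, duality gives positive semidefinite matrices $P(y)$ and $Q(x)$ of order at most $r$ with
\begin{equation}\label{eq:slack}
h_K(y)-\langle y,x\rangle=\tr(P(y)Q(x))\qquad(y\in\{\pm1\}^N,\ x\in\Omega).
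\end{equation}
We rescale this factorization (cf.\ \cite{BDP}). Compress all matrices to the sum of the ranges of the $Q(x)$. Then apply a congruence so that the convex combination of the $Q(x)$ with the largest determinant is the identity. First-order optimality gives $\tr Q(x)\le r$. Also $\tr P(y)=h_K(y)-\langle y,\bar x\rangle$ for some $\bar x$ in the convex hull of $\Omega$, so $\|\tr P\|_{L^2}\le\Phi$.

\emph{Step 2: A square root with a small high-degree part.} Let $q=1+1/\log(eN)$, $\theta^2=e^{-9}$ and $\rho=\theta^2\sqrt{q-1}/4$. Apply Lemma~\ref{lem:twopoint} to $P$ in the coordinate $y_1$, for each value of the other coordinates. Apply it again to the resulting function in the coordinate $y_2$, and continue. The identity in that lemma is linear, so it is preserved by the noise operators of later coordinates. After $N$ steps we obtain one matrix $\Xi\succeq0$, with blocks indexed by subsets of $[N]$, such that
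\[
U_\rho P(y)=\sum_{S,S'}\theta^{|S|+|S'|}y^Sy^{S'}\Xi_{S,S'},\qquad\tr\Xi^q\le\E\tr P(y)^q\le\Phi^q .
\]
Thus $U_\rho P=B^TB$ with $B(y)=\sum_S\theta^{|S|}y^S\,\Xi^{1/2}(e_S\otimes\mathrm{Id})$, and $\|B\|_{L^2}^2=\E\tr P\le\Phi$. By H\"older's inequality, the degree-$j$ part of $B$ has squared $L^2$-norm
\[
\theta^{2j}\sum_{|S|=j}\tr\Xi_{S,S}\le\theta^{2j}(rN^j)^{1-1/q}\,\Phi\le re^{-8j}\Phi .
\]
Hence $\tilde B=B^{\le D/2}$ satisfies $\|B-\tilde B\|_{L^2}^2\le re^{-4D}\Phi$.

The function $\mathcal E=(U_\rho P)^{\le D}-\tilde B^T\tilde B$ has degree at most $D$, and
\[
\|\mathcal E\|_{L^1}\le\rho^D\|P\|_{L^2}+2\|B\|_{L^2}\|B-\tilde B\|_{L^2}\le3\sqrt r\,e^{-2D}\Phi .
\]
Scalar functions of degree at most $D$ satisfy $\|\varphi\|_{L^2}\le e^D\|\varphi\|_{L^1}$ \cite[Theorem 9.22]{OD}. Applying this to each entry and using Minkowski's inequality, we get $\|\mathcal E\|_{L^2}\le3\sqrt r\,e^{-D}\Phi$.

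\emph{Step 3: Evaluation on $\Omega$.} Apply $U_\rho$ to \eqref{eq:slack} in the variable $y$, keep the part of degree at most $D$, and evaluate the resulting multilinear polynomials at $y=x$. The multilinear extension of $\tilde B^T\tilde B$ is positive semidefinite on $[-1,1]^N$, since its values there are averages of its values on the cube. Therefore
\[
(U_\rho h_K)^{\le D}(x)-\rho\lambda^2\ge\tr(\mathcal E(x)Q(x))\ge-r\|\mathcal E(x)\|_F .
\]
Average over $x\in\Omega$ and apply Lemma~\ref{lem:lowdeg} to both sides. This gives
\[
\rho\lambda^2\le2\|h_K\|_{L^2}+6r^{3/2}e^{-D}\Phi\le3\Phi .
\]
Since $\Phi\le2\lambda+\lambda\delta^{-1}\|h_T\|_{L^2}$, we conclude that $\|h_T\|_{L^2}\ge\delta\rho\lambda/3-2$.

It remains to pass from signs to Gaussians. The function $h_T$ is non-negative, convex, positively homogeneous and $1$-Lipschitz. Jensen's inequality, conditionally on the signs of a standard Gaussian vector $g$, and the Gaussian Poincar\'e inequality give
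\[
\sqrt{2/\pi}\,\|h_T\|_{L^2}\le\big(\E h_T(g)^2\big)^{1/2}\le w(T)+1 .
\]
The claim follows because $\rho\lambda\gtrsim\sqrt{kl/(\log(ekl)\log(er))}$.
\end{proof}

\end{document}
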